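# Networks on which discrete choice with social interactions is exactly a birth–death process

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-dependent solution of the mean-field binary decision model rests on the fact that the number of agents making each choice is a birth–death process. We determine the networks of $N\ge4$ agents with pairwise interactions that share this property, for every initial configuration. Under the Arrhenius decision rule they form three explicit families, built from the coefficients of Macdonald's difference operator. Apart from the mean-field network they all break detailed balance, and they need not have any symmetry. If the property is required at every value of the external field, then no non-constant, non-decreasing decision rule admits any further network, and among log-concave rules only the Arrhenius rule admits a network that is not mean-field. We then analyse one network on the list, a hierarchy in which agents care only about conforming to those above them. Selfish agents in this hierarchy never lock in. Agents with altruism $\alpha>0$ lock in, for a weak enough field, once their rationality exceeds $\ln(1/\alpha)/(2J(1-\alpha))$. In that regime we find the relaxation rate of the full non-reversible process as $N\to\infty$, including its prefactor.

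## 1 Introduction

In the model of Brock and Durlauf [1], agents choose between two options under a common external influence and a pressure to conform. Holehouse and Pollitt [2] solved its mean-field dynamics in time, for selfish and for altruistic agents, and used the solution to study lock-ins and calibration. Their starting point is the network model of Bouchaud [3], which has $2^N$ states. When all couplings are equal, the number $n(t)$ of right deciding agents is a birth–death process, to which the resolvent formula of [4] applies. Holehouse and Moran [5] treated recruitment and voter models through the same reduction.

The formula does not itself need equal couplings. It needs only that $n(t)$ be a birth–death process. We therefore ask: *which networks does the solution of [2] actually solve?*

The usual way to reduce a network process exactly, known as lumping [6], is to merge configurations related by an automorphism of the network. This was developed for epidemics by Simon, Taylor and Kiss [7], and for agent based models by Banisch and Lima [8]. It gives a sufficient condition, and for pairwise couplings it leads one to expect that $n(t)$ is Markov only in a homogeneously mixed population. Exact solutions with non-reciprocal couplings are known for the Ising chain [9, 10], where the equations for the correlation functions close, but there is no ordered phase at positive temperature. For a review of non-reciprocal models see [11].

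We find that symmetry is not necessary, and that the answer depends on the decision rule. For the Arrhenius rule we give a necessary and sufficient condition, and list the networks that satisfy it (Theorem 1). When the reduction is required at every value of the external field, the same list covers every non-constant, non-decreasing rule, and bounded rules such as the logit rule admit only the mean-field network (Theorem 3).

The list contains a hierarchy with the same global utility as the mean-field model. In the mean-field model altruism only rescales the coupling by $1+\alpha$ [2]. In the hierarchy there is no lock-in without it (Theorem 5).

The algebraic ingredients are classical. The three-body identity (6) below is the one behind the Calogero–Sutherland models [12], and the summation identity (8) is familiar from Macdonald's operator [13, Ch. VI]. The steady state that we obtain for $n$ is a $p,q$-binomial distribution. Lundow and Rosengren [14] used this distribution as a fit to the magnetisation of lattice Ising models, noting that $p=q$ is exact for the complete graph. Here it is exact with $p\ne q$, for kinetic Ising models with pair interactions.

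Section 2 introduces the model and gives the classification. Section 3 treats lock-ins in the hierarchy, Section 4 draws the consequences for calibration, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Binary decision model on a network

### 2.1 Agents and decision rules

Throughout, $N\ge4$. Agent $i$ makes a decision $S_i=\pm1$ and has utility
$$U_i=S_i\Big(F+f_i+\sum_{j\ne i}J_{ij}S_j\Big),$$
where $F$ is the external field, or zeitgeist, and $f_i$ is a personal inclination. The real couplings $J_{ij}$ need not be symmetric.

As in [2, 15], an agent with altruism $\alpha\in[0,1]$ values a change of decision by the change in their own utility, plus $\alpha$ times the change in everyone else's. This gain is
$$\mathcal G_i=-2S_i\Big(F+f_i+\sum_{j\ne i}K_{ij}S_j\Big),\qquad K_{ij}=J_{ij}+\alpha J_{ji}.$$
For $\alpha<1$ every $K$ arises in this way, from $J=(K-\alpha K^{\mathsf T})/(1-\alpha^2)$.

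Agent $i$ changes decision at rate $W_i=\gamma_i\,\phi(\mathcal G_i)$, where $\gamma_i>0$ sets the agent's time scale. The *decision rule* $\phi:\mathbb R\to[0,\infty)$ is non-decreasing and non-constant. The two rules discussed in [2], with rationality $\beta>0$, are
$$\phi(x)=e^{\beta x/2}\quad\text{(Arrhenius)},\qquad \phi(x)=\frac1{1+e^{-\beta x}}\quad\text{(logit)}.$$
By a *network* we mean the data $(K_{ij},f_i,\gamma_i)$. It is *mean-field* if none of these depends on its indices.

Let $n(t)$ be the number of agents with $S_i(t)=1$. We call the network *lumpable at $F$* if the law of the process $n(\cdot)$ depends on the initial configuration only through $n(0)$. Call the set $C$ of all agents with decision $\sigma=\pm1$ a *camp*. By the standard criterion [6], the network is lumpable exactly when the departure rate $\sum_{i\in C}W_i$ depends only on $|C|$ and $\sigma$. Indeed, these sums are the jump rates of $n$ at $t=0$, and if they depend only on $n$ then the generator preserves functions of $n$. In that case $n(t)$ is a birth–death process.

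Writing $R_i=\sum_{j\ne i}K_{ij}$, the gain of an agent in the camp $C$ is
$$\mathcal G_i=-2\sigma(F+f_i)+2R_i-4\sum_{j\in C\setminus i}K_{ij}.\tag{1}$$

### 2.2 Lumpable networks for the Arrhenius rule

Set $w_{ij}=e^{-2\beta K_{ij}}$. By (1), the Arrhenius rates are
$$W_i=\gamma_ie^{\beta R_i}\,e^{-\beta\sigma(F+f_i)}\prod_{j\in C\setminus i}w_{ij}.\tag{2}$$

**Theorem 1.** *Fix $\beta>0$ and $F$. A network is lumpable at $F$ under the Arrhenius rule if and only if*
$$f_i=f,\qquad \gamma_i=\gamma e^{-\beta R_i},\qquad w_{ij}=s+u_{ij}\tag{3}$$
*for constants $f$, $\gamma>0$ and $s>\max|u_{ij}|$, where the antisymmetric array $u$ has one of the following forms.*

1. *Hyperbolic. The agents are divided into one or more ranked tiers, and $k>0$. If $i$ is in a higher tier than $j$, then $u_{ij}=k$. Within a tier, $u_{ij}=k(x_i+x_j)/(x_i-x_j)$ for distinct non-zero reals $x_i$. Put $p=s+k$ and $q=s-k$.*
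2. *Rational. The agents are divided into one or more groups. Between groups, $u_{ij}=0$. Within a group, $u_{ij}=1/(x_i-x_j)$ for distinct reals $x_i$. Put $p=q=s$.*
3. *Trigonometric. Here $u_{ij}=k\cot(\theta_i-\theta_j)$, with $k>0$ and the $\theta_i$ distinct modulo $\pi$. Put $p=s+\mathrm ik$ and $q=s-\mathrm ik$.*

*In each case the transitions $n\to n+1$ and $n\to n-1$ have rates*
$$b_n=\gamma e^{\beta(F+f)}[N-n],\qquad d_n=\gamma e^{-\beta(F+f)}[n],\qquad\text{where } [n]=\sum_{l=0}^{n-1}p^lq^{n-1-l}.\tag{4}$$

The mean-field network is the rational case in which every group is a single agent.

*Proof.* **Necessity.** Camps of size one show that $\gamma_ie^{\beta R_i-\beta\sigma f_i}$ is independent of $i$ for both signs $\sigma$. This gives the first two conditions in (3). Given these, lumpability says that
$$Z(C)=\sum_{i\in C}\ \prod_{j\in C\setminus i}w_{ij}\tag{5}$$
depends only on $|C|$.

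Camps of size two give $w_{ij}+w_{ji}=2s$ for a constant $s$. Thus $u_{ij}=w_{ij}-s$ is antisymmetric, and $|u_{ij}|<s$ because $w_{ij},w_{ji}>0$.

For camps of size three, the terms of (5) linear in $u$ cancel. Writing the common value of $Z$ as $3s^2+\kappa$, we obtain
$$u_{ij}u_{jl}+u_{jl}u_{li}+u_{li}u_{ij}=-\kappa\qquad\text{for all distinct }i,j,l.\tag{6}$$
We solve this according to the sign of $\kappa$.

*Case $\kappa=k^2>0$.* Equation (6) is equivalent to
$$(u_{ij}+k)(u_{jl}+k)(u_{li}+k)=(u_{ij}-k)(u_{jl}-k)(u_{li}-k).\tag{7}$$
Write $i\succeq j$ if $i=j$ or $u_{ij}\ne-k$. By antisymmetry, any two agents are comparable. The relation is also transitive: if $i\succeq j\succeq l$ are distinct and $u_{il}=-k$, then the right side of (7) vanishes and the left side does not. Its equivalence classes are therefore ranked tiers, with $u_{ij}=k$ when $i$ is in a higher tier than $j$.

Within a tier $u_{ij}\neq\pm k$, so $\eta_{ij}=(u_{ij}+k)/(u_{ij}-k)$ lies in $\mathbb R\setminus\{0,1\}$. It satisfies $\eta_{ij}\eta_{ji}=1$ and, by (7), $\eta_{ij}\eta_{jl}\eta_{li}=1$. Hence $\eta_{ij}=x_i/x_j$ for distinct non-zero reals $x_i$. This is the hyperbolic form.

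*Case $\kappa=0$.* If two of $u_{ij},u_{jl},u_{li}$ are non-zero, then so is the third. Hence "$i=j$ or $u_{ij}\ne0$" is an equivalence relation. Within a class, (6) reads $1/u_{ij}+1/u_{jl}+1/u_{li}=0$, so $1/u_{ij}=x_i-x_j$ for distinct reals $x_i$. This is the rational form.

*Case $\kappa=-k^2<0$.* Put $t_i=u_{iN}$ for $i<N$. Equation (6) with $l=N$ reads
$$u_{ij}(t_j-t_i)=k^2+t_it_j,$$
which forces $t_i\ne t_j$. Write $t_i=k\cot\theta_i$ with $\theta_i\in(0,\pi)$, and set $\theta_N=0$. The subtraction formula for the cotangent gives the trigonometric form.

**Sufficiency.** By (2) and (3), it is enough to show that $Z(C)=[n]$ whenever $|C|=n$. In the hyperbolic case with one tier, and in the trigonometric case with $x_j=e^{2\mathrm i\theta_j}$, we have
$$w_{ij}=\frac{px_i-qx_j}{x_i-x_j}.$$
In these cases
$$\prod_{j\in C}\frac{pz-qx_j}{z-x_j}=q^n+(p-q)\sum_{i\in C}\frac{z}{z-x_i}\prod_{j\in C\setminus i}w_{ij},\tag{8}$$
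because both sides are bounded at infinity, have the same simple poles and residues, and agree at $z=0$. Letting $z\to\infty$ gives $Z(C)=(p^n-q^n)/(p-q)=[n]$.

The remaining cases are limits of this identity. For several tiers, multiply each $x_i$ by $M^{r}$, where $r$ is the height of its tier, and let $M\to\infty$. For one rational group, replace $x_i$ by $e^{2kx_i}$ in the hyperbolic form and let $k\to0$. For several groups, add $rM$ to the $x_i$ in the $r$th group and let $M\to\infty$. ∎

The conditions do not involve $F$, so the reduction also holds for a time-dependent zeitgeist. For constant $F$, inserting (4) into the formula of [4], exactly as in [2], gives the distribution of $n(t)$ at all times. Its steady state is
$$P_n\propto e^{2\beta(F+f)n}\,\frac{[N][N-1]\cdots[N-n+1]}{[1][2]\cdots[n]}.\tag{9}$$

The count $n(t)$ is reversible, but the network in general is not. Start with $S_i=S_j$ and change the decisions of $i,j,i,j$ in turn. The product of the four rates, divided by the product along the reversed cycle, is $(w_{ij}/w_{ji})^2$. Hence a network in Theorem 1 obeys detailed balance only if $u=0$, that is, only if it is mean-field.

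The time scales in (3) have a simple meaning. Write the agent's objective in the conformity form of [1],
$$\tilde U_i=(F+f)S_i-\tfrac12\sum_{j\ne i}K_{ij}(S_i-S_j)^2.\tag{10}$$
This gives the same gain $\mathcal G_i$. The condition on $\gamma_i$ then says that $W_i=\gamma e^{\beta\tilde U_i}$, with $\tilde U_i$ evaluated after the change and with the same $\gamma$ for every agent.

### 2.3 Agents with a common time scale

One may instead require all the $\gamma_i$ to be equal, as in [2]. The mean-field network then has exactly one deformation, in which the agents are equally spaced on a ring.

**Corollary 2.** *A network with equal $\gamma_i$ is lumpable under the Arrhenius rule if and only if the $f_i$ are equal and, after relabelling the agents,*
$$K_{ij}=-\frac1{2\beta}\ln\Big(s+k\cot\frac{\pi(i-j)}N\Big),\qquad 0\le k<s\tan\frac\pi N.\tag{11}$$

*Proof.* By (3), we must find the networks in Theorem 1 for which $\prod_{j\ne i}(s+u_{ij})$ is independent of $i$. The networks (11) have this property by rotational symmetry.

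In the hyperbolic and rational cases, some row of $u$ is non-negative and some row is non-positive. In the hyperbolic case, take the largest $|x_i|$ in the top tier and the smallest $|x_i|$ in the bottom tier. In the rational case, take the largest and smallest $x_i$ in any one group. Equality of the products forces these rows to vanish. A zero row gives $\kappa=0$ in (6), which excludes the hyperbolic case. In the rational case it shows that every group is a single agent, which is (11) with $k=0$.

In the trigonometric case, the $N$ products sum to $[N]$, so each equals $[N]/N>0$. In particular $p^N\ne q^N$. Let $Q(z)=\prod_j(z-x_j)=\sum_l c_lz^l$. Multiplying (8) for the whole population by $Q(z)$ and comparing coefficients gives
$$c_l\,p^lq^{N-l}=c_l\Big(\frac lN\,p^N+\frac{N-l}N\,q^N\Big).$$
Since $|p|=|q|$ and $p^N\ne q^N$, the bracket has modulus less than $|p|^N$ for $0<l<N$. Hence $Q(z)=z^N+c_0$, and the $\theta_j$ are equally spaced modulo $\pi$. The bound on $k$ is the condition $s>\max|u_{ij}|$. ∎

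### 2.4 Other decision rules

To solve a model with an arbitrary time-dependent zeitgeist, one needs lumpability at every $F$. Under this requirement a change of decision rule produces no new networks.

**Theorem 3.** *Let $\phi:\mathbb R\to[0,\infty)$ be non-decreasing and non-constant, and suppose that a network is lumpable under $\phi$ at every $F\in\mathbb R$.*

*(a) The network is one of those in Theorem 1, for some $\beta>0$.*

*(b) If $\phi$ is bounded, or if $\phi$ is log-concave and not a constant multiple of an exponential, then the network is mean-field.*

The proof is in Appendix A. Part (b) covers the logit, probit and Metropolis rules. Some hypothesis beyond being non-exponential is needed there, since the ring (11) is also lumpable under $\phi(x)=1+e^{\beta x/2}$.

For the logit rule a single value of $F$ is enough, unless the agents are neutral between the two options.

**Proposition 4.** *Consider the logit rule with equal $\gamma_i$.*

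*(a) If the network is lumpable at $F$, then all $f_i$ have a common value $f$. If moreover $F+f\ne0$, the network is mean-field.*

*(b) Let $N$ be odd, $F=f_i=0$, and $K_{ij}=a\operatorname{sgn}\sin(2\pi(j-i)/N)$ for any real $a$. Then $n(t)$ has exactly the same law as for non-interacting agents.*

The proof is in Appendix B.

## 3 Exploration of a hierarchy

### 3.1 Lock-ins

Rank the agents from $1$ at the top to $N$ at the bottom, and let each care only about those above:
$$J_{ij}=\frac{2J}N\ \ (j<i),\qquad J_{ij}=0\ \ (j>i),\qquad f_i=0,$$
where $J>0$. The global utility $\sum_iU_i$ is the same as for mean-field couplings $J/N$.

We use the Arrhenius rule in the conformity form (10), so that
$$W_i=\gamma e^{-\beta FS_i}\;q^{\#\{j<i:\,S_j=S_i\}}\;p^{\#\{j>i:\,S_j=S_i\}},\qquad q=e^{-4\beta J/N},\quad p=q^\alpha.\tag{12}$$
For $\alpha=1$ this is the mean-field model. For $\alpha<1$ the network has no non-trivial automorphism, and it is the hyperbolic case of Theorem 1 with one agent in each tier. Lumpability can be seen directly here: the member of a camp of size $n$ who has $l$ fellow members above them contributes $q^lp^{n-1-l}$ to (5), whoever the members are.

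Put
$$g=\beta J(1+\alpha),\qquad \delta=\beta J(1-\alpha),\qquad h(x)=e^{-2gx}\,\frac{\sinh 2\delta x}{2\delta}.$$
Expressions at $\delta=0$ are understood as limits. Then $[n]=h(n/N)/h(1/N)$. As Appendix C shows, the steady state of the average opinion $m=2n/N-1$ is governed by the potential
$$V(m)=\int_0^m\operatorname{artanh}\Big(\frac{\tanh\delta y}{\tanh\delta}\Big)dy-\frac{gm^2}2-\beta Fm.$$
Its critical points solve
$$\frac{\tanh\big(\beta J(1-\alpha)m\big)}{\tanh\big(\beta J(1-\alpha)\big)}=\tanh\big(\beta(F+J(1+\alpha)m)\big).\tag{13}$$
The mean-field equation of [2] has the same right side, with $m$ on the left.

Let
$$\ell(x)=(\ln h)'(x)=2\delta\coth(2\delta x)-2g.$$
On $x>0$ this function is decreasing and strictly convex, and $\ell(x)\ge1/x-2g$. With $x=(1+m)/2$,
$$2V'(m)=\ln\frac{h(x)}{h(1-x)}-2\beta F,\qquad 4V''(m)=\ell(x)+\ell(1-x).\tag{14}$$
Thus $V''$ is even and strictly convex, with minimum $V''(0)=\delta\coth\delta-g$. For $\alpha<1$ this minimum is positive exactly when $e^{-2\delta}>\alpha$. The critical rationality is therefore
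$$\beta_c=\frac{\ln(1/\alpha)}{2J(1-\alpha)},\tag{15}$$
with $\beta_c=\infty$ at $\alpha=0$ and $\beta_c=1/(2J)$ at $\alpha=1$.

For $\beta>\beta_c$, define $F_c>0$ by
$$\beta F_c=\max_{0\le m<1}\Big(gm-\operatorname{artanh}\frac{\tanh\delta m}{\tanh\delta}\Big).$$
If $|F|<F_c$, then $V$ has exactly three critical points $m_-<m_u<m_+$, all non-degenerate. The outer two are minima, and are the lock-in states.

### 3.2 The relaxation time scale

A process on $2^N$ states could have slow modes that are invisible in $n(t)$. For the hierarchy, none is slower than the slowest mode of $n(t)$.

Let $\lambda$ be the smallest value of $-\operatorname{Re}z$ over the non-zero eigenvalues $z$ of the generator of the full process. Let $D(t)$ be the largest total variation distance between its laws at time $t$ from two initial configurations.

**Theorem 5.** *Consider the process (12) with $\alpha,\beta,J,F,\gamma$ fixed.*

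*(a) For every $N$, $\lambda$ equals the spectral gap of the birth–death process (4).*

*(b) If $\beta<\beta_c$, there are constants $c,c'>0$ such that, for all large $N$ and all $t\ge0$,*
$$D(t)\le c'N\ln N\,e^{-ct}\qquad\text{and}\qquad\lambda\ge c.$$
*For selfish agents this holds at every $\beta$.*

*(c) If $\beta>\beta_c$ and $|F|<F_c$, then as $N\to\infty$,*
$$\lambda\sim\frac{2\gamma}\pi\sum_{\pm}A(m_\pm)\sqrt{V''(m_\pm)\,|V''(m_u)|}\;e^{-N(V(m_u)-V(m_\pm))},\tag{16}$$
*where $A(m)=\sqrt{h\big(\frac{1+m}2\big)\,h\big(\frac{1-m}2\big)}$.*

The proof is in Appendix C. Equation (16) is an Eyring–Kramers formula; see [16, Ch. 13] for the reversible mean-field case. Here it is obtained without knowing the steady state of the full process.

The effect of altruism is clearest at $F=0$, where the barrier is $\Delta=\max_{0\le m\le1}(-V(m))$. For $\alpha<1$,
$$\operatorname{artanh}\frac{\tanh\delta y}{\tanh\delta}=\delta y+\frac12\ln\frac{1-e^{-2\delta(1+y)}}{1-e^{-2\delta(1-y)}}.$$
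The last term is non-negative on $[0,1)$, and its integral there is at most $-\frac12\int_0^\infty\ln(1-e^{-2\delta y})\,dy=\pi^2/(24\delta)$. Since $g-\delta=2\alpha\beta J$,
$$\alpha\beta J-\frac{\pi^2}{24\beta J(1-\alpha)}\le\Delta\le\alpha\beta J.$$
The mean-field barrier, obtained by setting $\delta=0$ at the same $g$, lies within $\ln2$ of $(1+\alpha)\beta J/2$. So for highly rational agents the exponent of the lock-in time is proportional to $\alpha$ in the hierarchy, and to $1+\alpha$ in the mean-field model.

The mechanism is visible in (12). A selfish agent at the top is unaffected by the rest of the population, and their changes of decision are passed down. An altruistic agent at the top is held in place by the loss that a change would cause to those below.

## 4 Model calibration

Suppose that only $n(t)$ is observed, as in [2]. For the networks of Theorem 1, its law given $n(0)$ depends on four numbers: $\gamma$, $\beta(F+f)$, $s$ and $\kappa=(p-q)^2/4$. The law also determines all four, since
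$$b_{N-1}d_1=\gamma^2,\qquad \frac{b_{N-1}}{d_1}=e^{2\beta(F+f)},\qquad \frac{d_2}{d_1}=2s,\qquad \frac{d_3}{d_1}=3s^2+\kappa.$$
The mean-field Arrhenius model therefore extends to all these networks, with an exact likelihood, by adding the single parameter $\kappa$.

Nothing else about the network can be learnt from $n(t)$. In particular, every rational network gives exactly the same law as a mean-field network. For example,
$$K_{ij}=-\frac1{2\beta}\ln\Big(1+\frac{a}{i-j}\Big),\qquad 0<a<1,$$
with the time scales (3), gives the law of independent agents, although its couplings become arbitrarily large as $a\to1$. A perfect fit of the mean-field Arrhenius model to aggregate data thus establishes neither equal couplings nor detailed balance, however many trajectories are available.

## 5 Conclusion

We have classified the pairwise networks on which the Arrhenius binary decision model reduces exactly to a birth–death process. If the reduction is required at every zeitgeist, no non-constant, non-decreasing rule adds to the list. The hierarchy on this list is a non-reversible model with an explicit lock-in threshold and an asymptotically exact relaxation rate, and in it lock-ins require altruism.

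We leave three questions open.

1. For the logit rule at $F+f=0$, Proposition 4(b) gives lumpable networks that are not mean-field, but we have not classified them.
2. We have required lumpability from every initial configuration. There may be further networks for which $n(t)$ is Markov only from special initial distributions.
3. We have found the law of $n(t)$, but not that of the individual decisions. It would be useful to know the full steady state of the hierarchy, and in particular how opinion varies with rank.

## References

[1] Brock, W. A. & Durlauf, S. N. Discrete choice with social interactions. *Rev. Econ. Stud.* **68**, 235–260 (2001).

[2] Holehouse, J. & Pollitt, H. Non-equilibrium time-dependent solution to discrete choice with social interactions. arXiv:2109.09633 (2021).

[3] Bouchaud, J.-P. Crises and collective socio-economic phenomena: simple models and challenges. *J. Stat. Phys.* **151**, 567–606 (2013).

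[4] Smith, S. & Shahrezaei, V. General transient solution of the one-step master equation in one dimension. *Phys. Rev. E* **91**, 062119 (2015).

[5] Holehouse, J. & Moran, J. Exact time-dependent dynamics of discrete binary choice models. arXiv:2201.09573 (2022).

[6] Kemeny, J. G. & Snell, J. L. *Finite Markov Chains* (Van Nostrand, 1960), §6.3.

[7] Simon, P. L., Taylor, M. & Kiss, I. Z. Exact epidemic models on graphs using graph-automorphism driven lumping. *J. Math. Biol.* **62**, 479–508 (2011).

[8] Banisch, S. & Lima, R. Markov chain aggregation for simple agent-based models on symmetric networks: the voter model. arXiv:1209.3902.

[9] Godrèche, C. Dynamics of the directed Ising chain. *J. Stat. Mech.* P04005 (2011).

[10] Weiderpass, G. A., Sharma, M. & Sethi, S. Solving the kinetic Ising model with non-reciprocity. arXiv:2410.23615 (2024).

[11] Fruchart, M. & Vitelli, V. Nonreciprocal many-body physics. arXiv:2602.11111 (2026).

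[12] Sutherland, B. Exact results for a quantum many-body problem in one dimension. *Phys. Rev. A* **4**, 2019–2021 (1971).

[13] Macdonald, I. G. *Symmetric Functions and Hall Polynomials*, 2nd edn (Oxford University Press, 1995).

[14] Lundow, P. H. & Rosengren, A. On the $p,q$-binomial distribution and the Ising model. arXiv:1001.2903 (2010).

[15] Grauwin, S., Bertin, E., Lemoy, R. & Jensen, P. Competition between collective and individual dynamics. *Proc. Natl Acad. Sci. USA* **106**, 20622–20626 (2009).

[16] Bovier, A. & den Hollander, F. *Metastability: A Potential-Theoretic Approach* (Springer, 2015).

[17] Widder, D. V. *The Laplace Transform* (Princeton University Press, 1941).

[18] Liggett, T. M. *Interacting Particle Systems* (Springer, 1985).

[19] Chen, M.-F. Estimation of spectral gap for Markov chains. *Acta Math. Sinica (N.S.)* **12**, 337–360 (1996).

## Appendix A: General decision rules

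The following lemma is used here and in Appendix B.

**Lemma 6.** *Suppose that the $R_i$ are equal, and that $\{K_{ij},K_{ji}\}=\{a,b\}$ for all pairs, with $a\ne b$. For a triple $C$, consider the three sums $\sum_{j\in C\setminus i}K_{ij}$, $i\in C$. There is a triple for which they are $2a,\ a+b,\ 2b$, and a triple for which they all equal $a+b$.*

*Proof.* Draw an arrow from $i$ to $j$ when $K_{ij}=a$. Transitive triples give the first pattern and cyclic triples give the second. Since $N\ge4$, agent $1$ has equal couplings to two other agents, and these three form a transitive triple. If there were no cyclic triple, the arrows would define a linear order. Its two ends would have row sums $(N-1)a$ and $(N-1)b$, which differ. ∎

*Proof of Theorem 3.* For a camp $C$ of sign $\sigma$, let $\mu_C^\sigma$ be the measure that places mass $\gamma_i$, for each $i\in C$, at the value of (1) at $F=0$. Let $\mathcal M$ be the set of differences $\mu_C^\sigma-\mu_{C'}^\sigma$ with $|C|=|C'|$. Lumpability at every $F$ says that
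$$\int\phi(x+y)\,\mu(dy)=0\qquad\text{for all }x\in\mathbb R,\ \mu\in\mathcal M.\tag{17}$$
Write $\hat\mu(z)=\int e^{zy}\mu(dy)$. This is an entire function, and it vanishes identically only if $\mu=0$. Lumpability under the Arrhenius rule says that $\hat\mu(\beta/2)=0$ for all $\mu\in\mathcal M$.

Letting $x\to-\infty$ in (17) shows that the constant $\inf\phi$ also satisfies (17). Hence so do the non-negative functions
$$\psi=\phi-\inf\phi,\qquad \chi(x)=\psi(x)-\psi(x-1).$$

**Part (a).** If $\mathcal M=\{0\}$, any $\beta$ will do. Otherwise fix a non-zero $\mu_0\in\mathcal M$.

In equation (17) for $\psi$ and $\mu_0$, isolate the rightmost atom and bound the other terms by monotonicity. This gives $\psi(x)\le B\psi(x-\epsilon)$ for all $x$, for some $B>1$ and $\epsilon>0$. Since $\psi\not\equiv0$, iteration yields $\psi(-t)\ge ce^{-z_0t}$ for $t\ge0$, with $c>0$ and $z_0=\epsilon^{-1}\ln B$.

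Consider
$$L(z)=\int_{-\infty}^0e^{-zx}\chi(x)\,dx.$$
Because $\int_{-\infty}^{-t}\chi=\int_{-t-1}^{-t}\psi$, we have $L(0)<\infty$, and $L(z)\ge e^{zt}\psi(-t-1)$ for all $z,t\ge0$. The abscissa of convergence $z_*$ of $L$ therefore lies in $[0,z_0]$.

Multiply (17) for $\chi$ by $e^{-zx}$ and integrate over $x<0$. For $\operatorname{Re}z<z_*$ and every $\mu\in\mathcal M$, this gives
$$\hat\mu(z)L(z)=-\int e^{zy}\Big(\int_0^ye^{-zx}\chi(x)\,dx\Big)\mu(dy).\tag{18}$$
The right side is entire. Taking $\mu=\mu_0$ shows that $L$ continues to a meromorphic function on $\mathbb C$.

Landau's theorem states that if the Laplace transform of a non-negative function has a finite abscissa of convergence, then it is singular at that real point [17, Ch. II, Theorem 5b]. So $z_*$ is a pole, and $L(z)\to\infty$ as $z\uparrow z_*$. Since $L(z)\le L(0)<\infty$ for $z\le0$, we have $z_*>0$.

Equation (18) now gives $\hat\mu(z_*)=0$ for every $\mu\in\mathcal M$. Hence Theorem 1 applies with $\beta=2z_*$.

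**Part (b).** We first find a non-negative solution $\xi$ of (17), and a real $z$, such that
$$0<\int_{\mathbb R}e^{-zx}\xi(x)\,dx<\infty.$$
If $\phi$ is bounded, take $\xi=\chi$ and $z=0$. If $\ln\phi$ is concave and not affine, take $\xi=\phi$, with $z$ strictly between the limiting slopes of $\ln\phi$ at $+\infty$ and $-\infty$. The latter slope is taken to be $+\infty$ if $\phi$ vanishes on a half-line.

Multiplying (17) for $\xi$ by $e^{-(z+\mathrm i\tau)x}$ and integrating over $\mathbb R$ gives
$$\hat\mu(z+\mathrm i\tau)\int_{\mathbb R} e^{-(z+\mathrm i\tau)x}\xi(x)\,dx=0.$$
The integral is non-zero for small real $\tau$. Hence $\hat\mu\equiv0$ for every $\mu\in\mathcal M$, and the measure $\mu_C^\sigma$ depends only on $|C|$ and $\sigma$.

Camps of size one, with both signs, now show that $\gamma_i$, $f_i$ and $R_i$ are constant. Camps of size two show that the unordered pair $\{K_{ij},K_{ji}\}$ is a constant $\{a,b\}$. If $a\ne b$, Lemma 6 gives two triples with different measures. So $a=b$, and the network is mean-field. ∎

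## Appendix B: The logit rule

*Proof of Proposition 4(a).* The rule is strictly increasing, so camps of size one give $f_i=f$ and $R_i=R$. Write $\gamma$ for the common value of the $\gamma_i$, and put
$$v_{ij}=e^{4\beta K_{ij}},\qquad\zeta_\sigma=e^{2\beta(\sigma(F+f)-R)}.$$
Then $W_i=\gamma/(1+\zeta_\sigma\prod_{j\in C\setminus i}v_{ij})$. Assume that $F+f\neq0$, so that $\zeta_+\ne\zeta_-$.

Write the departure rate of a camp of size two as $\gamma(1+c_\sigma)$, where $|c_\sigma|<1$. Clearing denominators, every pair satisfies
$$\frac{1+c_\sigma}{1-c_\sigma}\,\zeta_\sigma^2\,v_{ij}v_{ji}+\frac{c_\sigma}{1-c_\sigma}\,\zeta_\sigma\,(v_{ij}+v_{ji})=1,\qquad\sigma=\pm1.$$
These are two lines in the variables $(v_{ij}v_{ji},\,v_{ij}+v_{ji})$.

The second coefficient divided by the square root of the first is $c_\sigma/\sqrt{1-c_\sigma^2}$. If the lines coincided, we would therefore have $c_+=c_-$ and then $\zeta_+=\zeta_-$. So the lines meet in a single point, and $\{K_{ij},K_{ji}\}$ is a constant $\{a,b\}$.

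Suppose that $a\ne b$, and compare the two triples of Lemma 6. With $t=\zeta_\sigma e^{4\beta(a+b)}$ and $r=e^{4\beta(a-b)}\ne1$, lumpability requires
$$\frac1{1+tr}+\frac1{1+t/r}=\frac2{1+t}.$$
Subtracting $1$ from both sides gives
$$\frac{1-t^2}{1+t(r+1/r)+t^2}=\frac{1-t^2}{(1+t)^2}.$$
Since $r+1/r>2$, this forces $t=1$. That cannot hold for both signs $\sigma$. Hence $a=b$. ∎

*Proof of Proposition 4(b).* Let $\theta_j=2\pi j/N$. For a camp $C$, define
$$H(\theta)=\sum_{j\in C}\operatorname{sgn}\sin(\theta_j-\theta),\qquad e_i=H(\theta_i)\quad(i\in C).$$
Since $R_i=0$, the gain of $i\in C$ is $-4ae_i$.

As $N$ is odd, the points $\theta_i$ and $\theta_i+\pi$ are all distinct on the circle. The function $H$ steps down from $e_i+1$ to $e_i-1$ at $\theta_i$. It steps up from $-e_i-1$ to $-e_i+1$ at $\theta_i+\pi$, and it is constant between these points.

A periodic function crosses each level equally often in the two directions, so the multisets $\{e_i\}_{i\in C}$ and $\{-e_i\}_{i\in C}$ coincide. Since $\phi(x)+\phi(-x)=1$, the departure rate is $\gamma|C|/2$, whatever the value of $a$. ∎

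## Appendix C: Derivation of the relaxation time scales

We prove Theorem 5. Once the reduction (4) is available the tools are standard: monotone coupling [18], a weighted distance as in [19], and Laplace's method. We use throughout that $ne^{-4\beta J}\le[n]\le n$, so that $d_n$ and $b_n$ are within constant factors of $n$ and $N-n$ respectively.

### C.1 Reduction to the birth–death process

Since $p,q\le1$, the rate (12) of a change to $+1$ is non-decreasing in the other agents' decisions, and the rate of a change to $-1$ is non-increasing. The processes from all initial configurations can therefore be coupled so as to preserve the coordinatewise order [18, Ch. III].

They all agree once the processes from the two unanimous configurations agree. Until then, the counts of those two differ by at least one. Hence
$$D(t)\le \mathbb E_N\,n(t)-\mathbb E_0\,n(t),\tag{19}$$
where the subscript is $n(0)$. At fixed $N$, the right side is $O(e^{-\lambda_0t})$, where $\lambda_0$ is the gap of the reversible process (4).

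An eigenfunction $\varphi$ of the full generator with eigenvalue $z\ne0$ is non-constant, and it satisfies
$$|e^{zt}|\,|\varphi(S)-\varphi(S')|\le2\|\varphi\|_\infty D(t)\tag{20}$$
for all configurations $S,S'$. So $\operatorname{Re}z\le-\lambda_0$. By lumpability, $-\lambda_0$ is itself an eigenvalue of the full generator. This proves (a).

### C.2 Below the critical rationality

Let $r_n=d_{n+1}/b_n$ for $0\le n<N$, and let $r_{-1}=0$. Since $\ell$ is decreasing, for $1\le n<N$ we have
$$X_n:=\ln\frac{r_n}{r_{n-1}}\ge\frac1N\Big[\ell\Big(\frac{n+1}N\Big)+\ell\Big(\frac{N-n+1}N\Big)\Big].$$
For $\beta<\beta_c$ we have $\ell(1/2)>0$. By convexity, $X_n\ge\frac2N\ell(\frac12+\frac1N)\ge c_1/N$ for large $N$, with $c_1>0$. The bound $\ell(x)\ge1/x-2g$ also gives $X_n\ge1/(n+1)-4g/N$. Together these yield
$$(1+4g/c_1)\,X_n\ge\frac1{n+1}.$$
Therefore
$$b_n(r_n-r_{n-1})=d_{n+1}(1-e^{-X_n})\ge c\tag{21}$$
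for a constant $c>0$. At $n=0$ the left side is $d_1=\gamma e^{-\beta F}$, so after decreasing $c$ the bound holds there too.

Let $\rho(n)=\sum_{l<n}1/b_l$, and let $\mathcal L$ be the birth–death generator. Then $\mathcal L\rho(n)=\mathbf 1_{n<N}-r_{n-1}$, so by (21) the function $\mathcal L\rho+c\rho$ is non-increasing. Using the ordered coupling,
$$\frac d{dt}\big(\mathbb E_N\rho(n(t))-\mathbb E_0\rho(n(t))\big)\le-c\,\big(\mathbb E_N\rho(n(t))-\mathbb E_0\rho(n(t))\big).$$
The increments of $\rho$ are at least $1/\max_l b_l$, so (19) gives
$$D(t)\le\big(\max_lb_l\big)\,\rho(N)\,e^{-ct}\le c'N\ln N\,e^{-ct}.$$
By (20), $\lambda\ge c$. This proves (b).

### C.3 Above the critical rationality

**The steady state.** The function $h(x)/x$ is smooth and positive on $[0,1]$, and equals $1$ at $0$. Stirling's formula and the trapezoidal rule give, with $x=n/N$,
$$\prod_{l=1}^nh(l/N)=\big(1+O(1/n)\big)\sqrt{2\pi Nh(x)}\,\exp\Big(N\int_0^x\ln h\Big).$$
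Combining this with (9) and (14), there is a normalising constant $\Omega_N$ such that
$$P_n=(1+o(1))\,\Omega_N\,A(m)^{-1}e^{-NV(m)},\tag{22}$$
uniformly for $m=2n/N-1$ in compact subsets of $(-1,1)$. Moreover
$$P_n=\Omega_N\,e^{-NV(m)+O(\ln N)}\tag{23}$$
uniformly for $0\le n\le N$.

Let $n_-,n_u,n_+$ be the integers nearest to $N(1+m)/2$ at $m=m_-,m_u,m_+$. Write $P(I)=\sum_{n\in I}P_n$, and set
$$\Pi_-=P([0,n_u]),\qquad \Pi_+=1-\Pi_-,\qquad \mathcal R=\sum_{n=n_-}^{n_+-1}\frac1{P_nb_n}.$$
We have $b_n\sim\gamma Ne^{\beta F}h(1-x)$. By (14), this expression equals $\gamma NA(m)$ at a critical point of $V$. Laplace's method, using (22) near the critical points and (23) elsewhere, gives
$$\Pi_\pm\sim\frac{\Omega_Ne^{-NV(m_\pm)}}{A(m_\pm)}\sqrt{\frac{\pi N}{2V''(m_\pm)}},\qquad \mathcal R\sim\frac{e^{NV(m_u)}}{\gamma N\Omega_N}\sqrt{\frac{\pi N}{2|V''(m_u)|}}.$$
The right side of (16) is thus asymptotic to
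$$\frac1{\Pi_-\mathcal R}+\frac1{\Pi_+\mathcal R}=\frac1{\Pi_-\Pi_+\mathcal R}.$$
In particular, $\Pi_-\Pi_+\mathcal R$ is exponentially large in $N$.

It remains to show that $1/\lambda\sim\Pi_-\Pi_+\mathcal R$. By part (a),
$$\frac1\lambda=\sup_\varphi\frac{\operatorname{Var}_P\varphi}{\mathcal E(\varphi)},\qquad \mathcal E(\varphi)=\sum_{n=0}^{N-1}P_nb_n\big(\varphi(n+1)-\varphi(n)\big)^2,$$
where the supremum is over non-constant real functions.

**Lower bound.** Take
$$\varphi(n)=\mathcal R^{-1}\sum_{n_-\le l<\min(n,n_+)}\frac1{P_lb_l},$$
for which $\mathcal E(\varphi)=1/\mathcal R$. For small fixed $\epsilon>0$, (23) shows that $\varphi=o(1)$ on $\{m\le m_u-\epsilon\}$ and $\varphi=1-o(1)$ on $\{m\ge m_u+\epsilon\}$. These sets have probabilities $(1-o(1))\Pi_-$ and $(1-o(1))\Pi_+$. Writing the variance as $\frac12\sum_{n,n'}P_nP_{n'}(\varphi(n)-\varphi(n'))^2$, we obtain
$$\frac1\lambda\ge(1-o(1))\,\Pi_-\Pi_+\mathcal R.$$

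**Upper bound.** Any $\varphi$ can be written as
$$\varphi=\varphi(0)+\sum_{n=0}^{N-1}\big(\varphi(n+1)-\varphi(n)\big)\mathbf 1_{(n,N]}.$$
The triangle inequality for standard deviations, followed by the Cauchy–Schwarz inequality, gives
$$\frac1\lambda\le\sum_{n=0}^{N-1}\frac{P([0,n])\,P((n,N])}{P_nb_n}.$$
By (23) and the monotonicity of $V$ between its critical points:

- for $n<n_-$, we have $P([0,n])\le N^{O(1)}P_n$;
- for $n_-\le n\le n_u$, we have $P([0,n])\le\Pi_-$ and $P((n,N])\le\Pi_++N^{O(1)}P_n$;
- for $n_u<n<n_+$, we have $P((n,N])\le\Pi_+$ and $P([0,n])\le\Pi_-+N^{O(1)}P_n$;
- for $n\ge n_+$, we have $P((n,N])\le N^{O(1)}P_n$.

Since $b_n$ is bounded below by a positive constant for $n<N$,
$$\frac1\lambda\le\Pi_-\Pi_+\mathcal R+N^{O(1)}=(1+o(1))\,\Pi_-\Pi_+\mathcal R.$$
This proves (c). ∎
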